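\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MD}{\mathsf{MostlyDISJ}}
\renewcommand{\paragraph}[1]{\medskip \noindent{\bf #1.}}

\title{Tracking at All Times with Any One-Shot Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em one-shot} streaming algorithm has to be accurate when the stream ends, while a {\em tracking} algorithm has to be accurate after each of the $m$ updates. The union bound obtains the second guarantee from $O(\log m)$ copies of the first. Huang, Tai and Yi, and several later papers, reduced this number for particular linear sketches of the frequency moments $F_p$ with $p\le 2$. We show that the saving does not depend on the sketch. In the cash register model, for {\em every} $p>0$ and {\em every} one-shot algorithm for $F_p$ with error $\eps$, linear or not, $O(\log\log m+\log(1/\eps))$ copies used as black boxes suffice for tracking. For the AMS sketch with its original hash functions, and for any other quadratic estimator of $F_2$, the median of $O(\log\log m)$ copies suffices whatever $\eps$ is. We also prove that no reduction can avoid the factor $\log\log m$. For $p>3$, constant $\eps$ and $m=n^c$ with $c>1$, where $n$ is the universe size, this determines the space complexity of tracking $F_p$ to be $\Theta(n^{1-2/p}\log\log n)$ bits. The reduction extends to monotone norms.
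\end{abstract}

\section{Introduction}
A randomized streaming algorithm is usually analyzed for a single query, asked after the last update. A user who watches its output throughout a stream of length $m$ needs all $m$ answers to be right together. The first guarantee is called {\em one-shot} and the second {\em tracking} (or strong tracking). The median of $O(\log m)$ independent one-shot copies tracks, by the union bound. This conversion is expensive, but it works for every algorithm. The cheaper conversions that are known rely on the internal structure of one particular sketch. We ask whether a conversion can be both cheap and general.

We mainly study the frequency moments in the {\em cash register model}. The input is a stream $S=(a_1,\dots,a_m)$ over $[n]$. Write $S_t$ for its first $t$ items and $f^t\in\R^n$ for the vector that counts the occurrences of each element in $S_t$. For $p>0$ the quantity to be tracked is
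$$F_p(S_t)=\sum_{i=1}^n (f^t_i)^p .$$

Huang, Tai and Yi \cite{HTY} proved that $O(\log F_0+\log\log m+\log(1/\eps))$ copies of the fast AMS sketch \cite{AMS,TZ} track $F_2$ with relative error $\eps$, where $F_0$ is the number of distinct items. They gave a similar bound for the $p$-stable sketch with $1<p<2$. Chaining arguments later removed the term $\log F_0$ for $F_2$ \cite{BCIW}. The best known overhead for $F_2$ is $O(\log\log m)$, proved for the dense \cite{BPTree} and the fast \cite{CLN} AMS sketch after raising the independence of the signs from four to eight. For the $p$-stable sketch with $0<p\le2$ it is $O(\log\log m+\log(1/\eps))$ \cite{BDN}. For $p>2$ the trackers we know of come from the union bound (see the recent survey \cite{WZ}), and we know of no earlier improvement that applies to an arbitrary one-shot algorithm.

\paragraph{Our results}
Section~\ref{sec:f2} treats the algorithm of \cite{HTY} without any change. We show that $O(\log\log m)$ copies suffice, which removes both $\log F_0$ and $\log(1/\eps)$ from their theorem. Unlike \cite{BPTree,CLN}, we need no extra independence. In fact we make no assumption on independence or moments: the result holds for every random quadratic form with the one-shot guarantee, and so for every Johnson--Lindenstrauss distribution.

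Section~\ref{sec:fp} contains our main result. For every $p>0$, any one-shot algorithm for $F_p$ can be turned into a tracking algorithm that keeps $O(\log\log m+\log(1/\eps))$ copies of it. The reduction is explicit, and it only starts, feeds, queries and discards copies. For $p\le 2$ this extends the overhead of \cite{BDN} from one sketch to all algorithms, though it does not by itself lower their space bound. For $p>2$ and constant $\eps$ it saves a factor of $\log m/\log\log m$ over the union bound. In particular, from the non-linear algorithm of \cite{BKSV} we get a tracker with $O(n^{1-2/p}\log\log n)$ bits for $p>3$ and $m=n^{O(1)}$.

This is optimal. Using the communication bound recalled in Section~\ref{sec:cc}, we show in Section~\ref{sec:lb} that for $p>2$ and $m=n^c$, $c>1$, every tracking algorithm needs $\Omega(n^{1-2/p}\log\log n)$ bits. The lower bounds of \cite{HTY} concern $p\le2$ and assume a linear sketch, while this one holds for all algorithms.

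Finally, Section~\ref{sec:norms} extends the reduction to every monotone norm with unit basis vectors. A one-shot algorithm with $s$ bits yields a tracker with $O(\log\log m+\log(s/\eps))$ copies. So the overhead is doubly logarithmic for every such norm that can be estimated in polylogarithmic space.

Throughout, logarithms are binary, $m\ge4$, and $0<\eps,\delta\le1/2$. Hidden constants may depend on $p$. The stream is fixed in advance. A {\em one-shot algorithm with error $\eps$} has relative error at most $\eps$ with probability at least $2/3$ on every stream of length at most $m$. Space includes stored random bits. The number of copies is the number alive at the same time, and a copy is queried through a temporary duplicate, so queries do not disturb it.

\section{Tracking problem of $F_2$ with any quadratic estimator}
\label{sec:f2}
In this section $\|\cdot\|$ is the Euclidean norm. A {\em quadratic estimator with error $\eps$} is a random quadratic form $Q$ such that
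$$\Pr\left(\left|Q(x)-\|x\|^2\right|\le\eps\|x\|^2\right)\ge 2/3\qquad\text{for every }x\in\R^n.$$
The fast AMS sketch is the case $Q(x)=\sum_{j=1}^k(\sum_{i:h(i)=j}g(i)x_i)^2$, with $4$-wise independent signs $g$ and a pairwise independent $h:[n]\to[k]$. Its mean is $\|x\|^2$ and its variance is at most $2\|x\|^4/k$ \cite{TZ}, so it has error $\sqrt{6/k}$.

\begin{theorem}
\label{thm:f2}
Take $O(\log\log m+\log(1/\delta))$ independent copies of any quadratic estimator with error $\eps$, and let $\hat X_t$ be the median of their values at $f^t$. Then
$$\Pr\left(\bigwedge_{t=1}^m|\hat X_t-F_2(S_t)|\le1.01\,\eps F_2(S_t)\right)\ge1-\delta.$$
\end{theorem}

In particular, AMS sketches with $k\ge7/\eps^2$ counters track with error less than $\eps$.

As in \cite{HTY}, we cut the stream into epochs and show that one copy is likely to be accurate during a whole epoch. Our epochs are much longer. Let $L=\lfloor\log m\rfloor+1$.

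\begin{lemma}
\label{lem:epoch}
There is an absolute constant $c>0$ with the following property. If $1\le a\le b\le m$ and $F_2(S_b)\le(1+c/L^2)F_2(S_a)$, then with probability at least $0.65$ we have $|Q(f^t)-F_2(S_t)|\le1.01\,\eps F_2(S_t)$ for all $t\in[a,b]$.
\end{lemma}

We will apply the one-shot guarantee at a single random point, obtained by adding to $f^a$ a random combination of all dyadic increments of the epoch. The dyadic decomposition is that of the Rademacher--Menshov inequality, and using it without moment assumptions is in the spirit of the Bennett--Maurey--Nahoum theorem \cite{Bennett}. We first record what a random evaluation reveals about a quadratic polynomial.

\begin{lemma}
\label{lem:poly}
Let $P(u)=\langle v,u\rangle+u^TCu$ on $\R^d$, with $C$ symmetric. Let $\xi=\gamma_0\cdot(\gamma_1,\dots,\gamma_d)$, where the $\gamma_i$ are independent standard Gaussians. For $\lambda>0$ put $W(\lambda)=(\E P(\lambda\xi)^2)^{1/2}$. Then:
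\begin{enumerate}
\item[(i)] $W(K\lambda)\ge K\,W(\lambda)$ for all $K\ge1$.
\item[(ii)] $|P(u)|\le2W(\lambda)$ whenever $\|u\|\le\lambda$.
\item[(iii)] If $W(\lambda)>0$, then $\Pr(|y+P(\lambda\xi)|\le2)\le C_0W(\lambda)^{-1/4}$ for all $y\in\R$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\E\gamma_0^3=0$ and $\E\gamma_0^4=3$,
$$W(\lambda)^2=\lambda^2\|v\|^2+3\lambda^4\left(2\|C\|_F^2+(\mathrm{tr}\,C)^2\right).$$
This gives (i). It also gives (ii), because $|P(u)|\le\lambda\|v\|+\lambda^2\|C\|_F$.

The mean of $P(\lambda\xi)$ is $\lambda^2\,\mathrm{tr}\,C$, so its variance is at least $\frac23W(\lambda)^2$. Hence $\Phi=y+P(\lambda\xi)$ has $\E\Phi^2\ge\frac23W(\lambda)^2$. The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $\Phi$ of degree at most $4$ in independent standard Gaussians satisfies $\Pr(|\Phi|\le\alpha(\E\Phi^2)^{1/2})=O(\alpha^{1/4})$ for all $\alpha>0$, with an absolute constant. This gives (iii).
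\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Assume $a<b$, as otherwise there is nothing to prove. Rescale all vectors so that $x=f^a$ has norm $1$, and put $Z(y)=(Q(y)-\|y\|^2)/\eps$. Since $\|f^t\|\ge1$, it is enough to show that $|Z(f^t)|\le1.01$ for all $t\in[a,b]$.

Consider the intervals $I=(a+j2^i,\,a+(j+1)2^i]$ contained in $(a,b]$, where $0\le i<L$ and $j\ge 0$. Let $\Delta_I$ be the rescaled frequency vector of $I$. These vectors and $x$ are nonnegative, so the intervals of any one length have $\sum_I\|\Delta_I\|^2\le\|f^b\|^2-\|f^a\|^2\le c/L^2$. Over all lengths the sum is at most $c/L$. Define
$$Du=\sum_Iu_I\Delta_I,\qquad P(u)=Z(x+Du)-Z(x).$$
By the binary expansion of $t-a$, every $f^t$ with $t\in[a,b]$ equals $x+Du$ for a $0/1$ vector $u$ with $\|u\|\le\sqrt L$. For each outcome of $Q$, the polynomial $P$ has the form in Lemma~\ref{lem:poly}. Thus $W(\lambda)$ is a random variable determined by $Q$.

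Let $\eta=1/500$, fix a constant $K\ge\eta^{-2}$ with $C_0K^{-1/4}\le\eta$, and set $c=\eta^3K^{-2000}$. By (i), the events $1/K<W(K^{2j}\sqrt L)\le K$ for $j=0,\dots,499$ are disjoint. So there is a fixed $\lambda\in[\sqrt L,K^{1000}\sqrt L]$ for which $W=W(\lambda)$ satisfies
\begin{equation}
\label{eq:middle}
\Pr(1/K<W\le K)\le\eta.
\end{equation}

Draw $\xi$ independently of $Q$, and let $z=D(\lambda\xi)$. Then $\E\|z\|^2\le\lambda^2c/L\le\eta^3$, so $\Pr(\|z\|>\eta)\le\eta$. The one-shot guarantee at $x+z$ shows that the event
$$G:\qquad|Z(x)+P(\lambda\xi)|\le(1+\eta)^2$$
has probability at least $2/3-\eta$. Conditioning on $Q$, and using (iii) and Markov's inequality respectively, we get
\begin{equation}
\label{eq:ends}
\Pr(G\wedge W>K)\le\eta,\qquad
\Pr(W\le1/K\wedge|P(\lambda\xi)|>\eta)\le(K\eta)^{-2}\le\eta.
\end{equation}
By (\ref{eq:middle}) and (\ref{eq:ends}), with probability at least $2/3-4\eta>0.65$ we have both $W\le1/K$ and $|Z(x)|\le(1+\eta)^2+\eta$. In that case (ii) gives
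$$|Z(f^t)|\le(1+\eta)^2+\eta+2/K\le1.01\qquad\text{for all }t\in[a,b].\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f2}]
Partition $[m]$ greedily into maximal epochs $[a,b]$ that satisfy the hypothesis of Lemma~\ref{lem:epoch}. Between the starts of consecutive epochs, $F_2$ grows by a factor of more than $1+c/L^2$. As $1\le F_2\le m^2$, there are $O(\log^3m)$ epochs. With $l$ copies, the median can be wrong during an epoch only if at least $l/2$ copies are wrong somewhere in it. By Hoeffding's inequality this has probability at most $e^{-2(0.15)^2l}$. So $l=O(\log\log m+\log(1/\delta))$ makes the total failure probability at most $\delta$.
\end{proof}

\section{Tracking problem of $F_p$ with $p\in(0,\infty)$}
\label{sec:fp}
We now drop all assumptions on how the one-shot algorithm works.

\begin{theorem}
\label{thm:fp}
Fix $p>0$, and let $\A$ be any one-shot algorithm for $F_p$ with error $\eps$. There is an algorithm that keeps $O(\log\log m+\log(1/\eps)+\log(1/\delta))$ copies of $\A$ and $O(\log\frac{m}{\eps\delta})$ further bits, and whose outputs $\hat X_t$ satisfy
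$$\Pr\left(\bigwedge_{t=1}^m|\hat X_t-F_p(S_t)|\le1.01\,\eps F_p(S_t)\right)\ge1-\delta.$$
\end{theorem}

Taking the median at every time cannot work here, because $\A$ might err independently at each query. We will query the median only at a few marked times, between which $F_p$ barely changes. It is well known that a monotone quantity changes significantly only a few times \cite{BJWY}, and the use of a rough tracker to steer an accurate estimator goes back at least to \cite{KNWb}. Our task is to find the marks online using nothing but $\A$.

We isolate the properties of $F_p$ that we need. Let $\kappa\ge1$, and let $q\ge1$ be an integer constant, on which hidden constants may depend. A function $\nu$ on the intervals of the stream is a {\em $(\kappa,q)$-gauge} if the following hold.
\begin{enumerate}
\item[(G1)] It is $0$ on the empty interval and $1$ on single items. It is monotone under inclusion, and $\nu(I\cup I')\le\nu(I)+\nu(I')$ for adjacent intervals $I,I'$.
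\item[(G2)] For all $V\ge\lambda>0$, an interval with $\nu\le V$ contains at most $\kappa(V/\lambda)^q$ disjoint intervals with $\nu\ge\lambda$.
\end{enumerate}
A {\em rough algorithm} for $\nu$, when fed the items of any interval $I$, returns a value in $[\nu(I)/2,2\nu(I)]$ with probability at least $2/3$. The main lemma is the following.

\begin{lemma}
\label{lem:marks}
Let $\nu$ be a $(\kappa,q)$-gauge. With $O(\log\log m)$ copies of a rough algorithm and $O(\log\frac{\kappa m}{\eps\delta})$ further bits, one can mark online at most $(\frac{\kappa\log m}{\eps\delta})^{O(1)}$ times, including time $1$, so that the following holds with probability at least $1-\delta$. For every $t\in[m]$, the last marked time $\tau\le t$ satisfies $\nu((\tau,t])\le\eps\,\nu((0,\tau])$.
\end{lemma}

We start with every time as a candidate, or {\em tick}, and pass the ticks through $O(\log\log m)$ filters. Each filter replaces the bound on the number of ticks by its square root, and each uses only a constant number of copies. Cutting an interval just after each of its ticks divides it into {\em pieces}. A piece is {\em complete} if it ends at a tick. The items after the last tick, if there are any, form one incomplete piece.

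Put $r=20q+2$. Call $R$ {\em admissible} if $R=2^k$, where $k=rh$ for a positive integer $h$, and
\begin{equation}
\label{eq:adm}
2(r+1)(k+1)^r\le R,\qquad R^re^{-R/8}\le1/R.
\end{equation}
All powers of $2^r$ beyond some constant $R^*$ are admissible.

\begin{lemma}
\label{lem:filter}
Let $R$ be admissible and $\theta>0$. There is a filter that reads an interval with at most $R^r$ ticks and decides at each tick whether to keep it. It uses $O(1)$ copies of the rough algorithm and $O(\log R)$ bits, apart from storing $\theta$. On any fixed input whose pieces all have $\nu\le\theta$, the following both hold with probability at least $1-2/R$.
\begin{enumerate}
\item[(a)] All pieces defined by the kept ticks have $\nu\le R^5\theta$.
\item[(b)] For all $V\ge\theta$, a prefix of the input with $\nu\le V$ contains at most $r\kappa(4V/\theta)^q$ kept ticks.
\end{enumerate}
\end{lemma}

The filter must make false alarms polynomially rare in $R$, which ordinarily takes $\log R$ simultaneous copies. We will instead run $\log R$ tests one after another, on disjoint intervals and in the same memory. This is useful because a stretch with large $\nu$ must contain many disjoint intervals with $\nu\ge\theta$, in a pattern that we can guess.

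Number the complete input pieces $1,2,\dots$. A {\em run} is a union of consecutive complete pieces. For $0\le i\le r$, a {\em block of order $i$} is a run consisting of the pieces $jR^i+1,\dots,(j+1)R^i$ for some $j\ge0$. A block of order $i\ge1$ consists of $R=2^k$ blocks of order $i-1$. We view them, from left to right, as the leaves of a complete binary tree of height $k$, and identify each node with the interval below it. A node is {\em heavy} if it has $\nu\ge\theta$. The {\em companions} of a leaf are the siblings of the $k$ non-root nodes on its path to the root. They are $k$ disjoint intervals. A block of positive order is {\em rich} if one of its leaves has at least $h$ heavy companions.

\begin{lemma}
\label{lem:run}
Suppose all pieces have $\nu\le\theta$. Then a run that contains at most $M$ rich blocks has $\nu\le(M+1)R^3\theta+M\theta$.
\end{lemma}
\begin{proof}
The first step is a variant of the usual bound on the size of a tree of small rank \cite{EH}. Consider the tree of one block, and suppose its leaves have $\nu\le\mu$, where $\mu\ge\theta$. Let $w$ be a node of height $d$. Suppose every downward path from $w$ makes at most $b$ steps into a node whose sibling is heavy. We claim that
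$$\nu(w)\le2^b(d+1)\mu.$$
This is clear for $d=0$, and we use induction on $d$. If both children of $w$ are heavy, then $b\ge1$ and both children satisfy the hypothesis with $b-1$. So $\nu(w)\le2\cdot2^{b-1}d\mu$. Otherwise one child has $\nu<\theta\le\mu$, and the other satisfies the hypothesis with $b$. So $\nu(w)\le\mu+2^bd\mu$. This proves the claim.

In a block that is not rich, the claim applies to the root with $b=h$. By induction on $i$, a block of order $i$ that contains no rich block (itself included) therefore has
$$\nu\le\left(2^h(k+1)\right)^i\theta\le R(k+1)^r\theta.$$

Any run is the disjoint union of the maximal blocks that it contains. There are at most $2R$ of these of each order $i$, since at most two aligned groups of $R^{i+1}$ pieces meet the run without lying inside it. By (\ref{eq:adm}), a run with no rich block has $\nu\le2(r+1)R^2(k+1)^r\theta\le R^3\theta$.

In general, remove from the run the last piece of each rich block that it contains. We remove at most $M$ pieces, and are left with at most $M+1$ runs that contain no rich block. Subadditivity finishes the proof.
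\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
To {\em test} an interval, feed it to $O(r^2)$ fresh copies of the rough algorithm, and call the test positive if their median is at least $\theta/2$. Put $\beta=2^{-2r(r+2)}$. With a suitable number of copies, the test is positive with probability at least $1-\beta$ if $\nu\ge\theta$, and with probability at most $\beta$ if $\nu<\theta/4$.

The filter does the following for each order $i=1,\dots,r$ in parallel. When a block of order $i$ is about to begin, it picks one of the $R$ leaves uniformly at random. It tests the $k$ companions of this leaf as they pass. The block {\em fires} if at least $h/2$ of these tests are positive. A tick is kept if and only if a firing block ends at it. Blocks that are never completed are ignored.

Companions are disjoint and are delimited by ticks. So for each order, at most one test is running at any time, and the number of ticks seen so far tells the filter when to start and stop it. The filter also stores the chosen leaf and the number of positive tests for each order. This takes $O(r^3)$ copies and $O(r\log R)$ bits. There are at most $R^r$ blocks of positive order, and they fire independently.

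We first prove (b). In a block with $\nu<\theta/4$, every companion has $\nu<\theta/4$. Such a block fires with probability at most $2^k\beta^{h/2}=R^{-r-1}$. So with probability at least $1-1/R$, all firing blocks have $\nu\ge\theta/4$. Blocks of the same order are disjoint, and (b) follows by applying (G2) to each of the $r$ orders.

For (a), consider a rich block. With probability at least $1/R$ the chosen leaf has $h$ heavy companions. Since $\beta\le1/4$, Markov's inequality shows that at least $h/2$ of these $h$ tests are then positive with probability at least $1/2$. So a rich block fires with probability at least $1/(2R)$.

List the rich blocks of all orders by their ending times, breaking ties in a fixed way, and let $M=R^2/4$. The probability that some $M$ consecutive blocks of the list all fail to fire is at most $R^re^{-M/(2R)}\le1/R$, by (\ref{eq:adm}). Assume this does not happen. Take a piece defined by the kept ticks, complete or not, and remove the last input piece from it. What remains is a run with no kept tick. The rich blocks that end in this run are consecutive in the list and do not fire, so there are at most $M-1$ of them. By Lemma~\ref{lem:run}, the whole piece has
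$$\nu\le MR^3\theta+(M-1)\theta+\theta\le R^5\theta.\qedhere$$
\end{proof}

Next we chain the filters. Their thresholds must be set relative to the current value of $\nu$, which we do not know. We work with a guess $V$, and double it when an excess of ticks shows that $\nu$ has passed it.

\begin{proof}[Proof of Lemma~\ref{lem:marks}]
Let $R_0$ be the smallest power of $2^r$ that exceeds
$$\max\left\{R^*,\ r4^q\kappa,\ 2/\eps,\ (\log m+2)/\delta\right\},$$
and let $R_j=R_0^{2^j}$. All these numbers are admissible.

The algorithm works in consecutive phases $i=0,1,\dots,\lceil\log m\rceil$, each with fresh randomness. In phase $i$ it sets
$$V=2^iR_0^{10},\qquad\theta_j=V/R_j^{10},\qquad J=\max\{j:\theta_j\ge1\}.$$
Note that $\theta_0=2^i$ and $\theta_{j-1}=R_j^5\theta_j$. Every time in the phase is a tick of level $J$. For $j=J,\dots,1$, filter $j$ has parameters $(R_j,\theta_j)$ and reads the items with the ticks of level $j$. The ticks it keeps form level $j-1$. The phase {\em expires} as soon as some level $j\in\{0,\dots,J\}$ has had $R_j^r$ ticks, and the next phase begins with the next item. We mark the ticks of level $0$ and the times at which phases expire. If the last phase expires, we mark nothing further. In phase $0$ we have $J=0$, so all its times are marked.

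The number of marks is at most $(\log m+2)(R_0^r+1)$, as required. Since $R_J^{10}\le V\le2mR_0^{10}$, we have $J=O(\log\log m)$, which bounds the number of copies. The counters take $\sum_{j\le J}O(\log R_j)=O(\log V)$ bits, and the thresholds are determined by $i$ and $R_0$.

Now fix a phase and condition on its starting time. To avoid conditioning on the time at which it expires, we let each filter run for as long as its own input allows. Let $\sigma_J$ be the rest of the stream, cut after $R_J^r$ items. For $j=J,\dots,1$, run filter $j$ on all of $\sigma_j$, and let $\sigma_{j-1}$ be $\sigma_j$ cut after the $R_{j-1}^r$-th kept tick. (No cut is made if there are too few items or ticks.) The filters are online, so the actual phase is $\sigma_0$, and the actual ticks are those of this experiment that lie in $\sigma_0$.

Given the coins of filters $J,\dots,j+1$, the input of filter $j$ is fixed and has at most $R_j^r$ ticks. If those filters satisfy (a), its pieces have $\nu\le\theta_j$. For $j=J$ this holds because $\theta_J\ge1$. By Lemma~\ref{lem:filter}, all filters of the phase satisfy (a) and (b), except with probability $\sum_{j\ge1}2/R_j\le1/R_0$. Over all phases the failure probability is at most $(\log m+2)/R_0\le\delta$. Assume from now on that there is no failure.

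We claim that a phase with $\nu(\sigma_0)\le V$ does not expire. Since $\theta_{J+1}<1$, we have $V<R_J^{20}$. Applying (G2) to single items, the number of ticks of level $J$ in $\sigma_0$ is at most
$$\kappa V^q<\kappa R_J^{20q}<R_J^r.$$
For $1\le j\le J$, by (b), the number of ticks of level $j-1$ in $\sigma_0$ is at most
$$r\kappa(4V/\theta_j)^q=r4^q\kappa R_j^{10q}<R_j^{10q+1}=R_{j-1}^r.$$
This proves the claim. In particular the last phase does not expire, since it has $V\ge m$ and no interval has $\nu>m$.

Finally, let $t$ be an unmarked time. It lies in some phase $i\ge1$. The interval $(\tau,t]$ is contained in a piece of level $0$ of that phase, so $\nu((\tau,t])\le\theta_0=2^i$. The interval $(0,\tau]$ contains phase $i-1$, which expired. So $\nu((0,\tau])>2^{i-1}R_0^{10}\ge2^i/\eps$. For marked $t$ the interval $(\tau,t]$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
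Let $\nu(I)=F_p(I)^{1/p}$ if $p\ge1$, and $\nu(I)=F_p(I)$ if $p<1$. In both cases (G1) holds. On nonnegative vectors, $F_p$ is superadditive for $p\ge1$, and $F_p^{1/p}$ is superadditive for $p<1$ by the reverse Minkowski inequality. So (G2) holds with $\kappa=1$ and $q=\lceil\max\{p,1/p\}\rceil$. Since $\eps\le1/2$, the algorithm $\A$ is a rough algorithm for $\nu$, after taking a $p$-th root if $p\ge1$.

Apply Lemma~\ref{lem:marks} with accuracy $\eps'=\eps/(100q)$ and failure probability $\delta/2$. Let $T=(\frac{\log m}{\eps\delta})^{O(1)}$ be its bound on the number of marks. Separately, feed the whole stream to $O(\log(T/\delta))$ independent copies of $\A$. At each mark, compute the median of their estimates, and report this value until the next mark.

These copies are independent of the marks. So with probability at least $1-\delta/2$, all the medians have relative error at most $\eps$. If the conclusion of Lemma~\ref{lem:marks} also holds, then for every $t$ and the last mark $\tau\le t$,
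$$F_p(S_t)\ge F_p(S_\tau)\ge(1+\eps')^{-q}F_p(S_t)\ge(1-\eps/100)F_p(S_t).$$
Hence $(1-1.01\eps)F_p(S_t)\le\hat X_t\le(1+\eps)F_p(S_t)$.
\end{proof}

\paragraph{Remarks}
Theorem~\ref{thm:fp} applies to the algorithms of \cite{KNWa}, which were left for future work in \cite{HTY}. It also applies to the fast algorithm of \cite{KNPW}, whose use for tracking was raised in \cite{CLN}. The copies that get restarted need only constant accuracy, and the accurate copies are queried only $T$ times.

Bounded deletions, in the sense of \cite{JW}, can be allowed too. Let $S^+$ be a turnstile stream $S$ with every deletion turned into an insertion, and suppose that $F_p(S^+_t)\le\alpha F_p(S_t)$ for all $t$. Compute the marks on $S^+$, with accuracy a small constant times $\eps/\alpha$. By the triangle inequality for $F_p^{1/\max\{p,1\}}$, the value $F_p(S_t)$ then changes by a factor of at most $1\pm\eps/200$ between marks. So for a turnstile algorithm $\A$, the theorem holds with $\eps/\alpha$ in place of $\eps$ in the space bounds.

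\section{Communication complexity}
\label{sec:cc}
The remaining two sections use the mostly set disjointness problem $\MD(N,k)$ of Kamath, Price and Woodruff. There are $k\ge4$ players, with $k$ even, and each holds a subset of $[N]$. In a NO instance the sets are pairwise disjoint. In a YES instance one element lies in exactly $k/2$ of the sets, and every other element lies in at most one. The players write on a shared blackboard and must decide which case holds.

\begin{theorem}[{\cite[Theorem 1.1]{KPW}}]
\label{thm:kpw}
A randomized protocol for $\MD(N,k)$ with error probability at most $\delta\le1/3$ on every instance communicates $\Omega(\min\{N,\frac Nk\log\frac1\delta\})$ bits.
\end{theorem}

We will also need the following standard distributional form.

\begin{lemma}
\label{lem:dist}
Let $6\le T\le2^k$. Suppose that for every distribution on instances of $\MD(N,k)$, some protocol with $B$ bits errs with probability at most $1/T$ under that distribution. Then $B+O(\log(NkT))=\Omega(\frac Nk\log T)$.
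\end{lemma}
\begin{proof}
By Yao's minimax principle, some public coin protocol with $B$ bits has error at most $1/T$ on every instance. The input has $Nk$ bits. So Newman's theorem \cite{Newman} gives a private coin protocol with error at most $2/T$ and $O(\log(NkT))$ extra bits. Now apply Theorem~\ref{thm:kpw}.
\end{proof}

\section{Lower bound of tracking $F_p$ with $p>2$ in the cash register model}
\label{sec:lb}
We show that a tracking algorithm solves $\MD$ with small error. Geometrically growing weights are used in the same way in \cite{KNWa,HTY}, and independent trials at successive scales appear in the tracking lower bounds of \cite{Blasiok,CLN}.

\begin{theorem}
\label{thm:lb}
Fix $p>2$. Let $n$ be sufficiently large and $m\ge7^6n$. Any algorithm that tracks $F_p$ with relative error $1/2$ and success probability at least $1/2$ uses
$$\Omega\left(n^{1-2/p}\cdot\min\{\log\log(m/n),\ n^{1/p}\}\right)$$
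bits of space.
\end{theorem}
\begin{proof}
Let the algorithm use $s$ bits. Put $u=n^{1/p}$, $k=2\lceil4u\rceil$ and $T=\min\{\lfloor\log_7(m/n)\rfloor,2^k\}$. Fix any distribution on instances of $\MD(n,k)$, and draw $T$ independent instances from it. We build a stream with rounds $i=0,\dots,T-1$. In round $i$ the players of the $i$-th instance take turns, and each inserts every element of its set $7^i$ times. The sets of an instance have total size at most $n+k/2\le2n$, so the stream has length at most $n7^T\le m$.

The sum of the indicator vectors of an instance has $\ell_p$ norm at most $u+k/2\le6u$. So the rounds before round $i$ contribute a vector of norm at most $6u(7^i-1)/6\le7^iu$. At the end of round $i$, we thus have $F_p\le(2\cdot7^iu)^p$ if the $i$-th instance is a NO instance. If it is a YES instance, then $F_p\ge(4\cdot7^iu)^p$. These bounds differ by a factor of more than $4$, so comparing an estimate of relative error $1/2$ with a fixed threshold decides the instance.

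Let $E_i$ be the event that this decision is right in round $i$. The tracking guarantee gives
$$\prod_{i=0}^{T-1}\Pr(E_i\mid E_0,\dots,E_{i-1})\ge1/2>(1-1/T)^T.$$
So for some $i$ the $i$-th factor is at least $1-1/T$. This yields a protocol. The first player samples the memory state at the start of round $i$, conditioned on $E_0,\dots,E_{i-1}$. The players then carry out round $i$ on their own input, passing the state along, and the last one announces the decision. The $i$-th instance and the coins tossed during round $i$ are independent of the earlier rounds. Hence the protocol errs with probability at most $1/T$ under the given distribution. It uses at most $ks$ bits.

By Lemma~\ref{lem:dist}, $ks+O(\log(nkT))=\Omega(\frac nk\log T)$. As $n/k=\Theta(n^{1-1/p})$, the additive term is of lower order. Therefore $s=\Omega(\frac n{k^2}\log T)$, which is the claimed bound.
\end{proof}

\begin{corollary}
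Fix $p>3$, $c>1$ and $0<\eps\le1/2$. Tracking $F_p$ with relative error $\eps$ and success probability $2/3$, on streams of length $m=\lceil n^c\rceil$, has space complexity $\Theta(n^{1-2/p}\log\log n)$ bits.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lb}. For constant $p>3$, constant error and polynomially related $m$ and $n$, \cite[Theorem 1.8]{BKSV} gives a one-pass one-shot algorithm with $O(n^{1-2/p})$ bits. (Inputs shorter than $n^{1/4}$ can be stored in full within this space.) Apply Theorem~\ref{thm:fp} to this algorithm with error $\eps/2$.
\end{proof}

In this range tracking is harder than one-shot estimation by a factor of $\Omega(\log\log m)$. So the term $\log\log m$ in Theorem~\ref{thm:fp} cannot be improved, even by a reduction that looks inside $\A$.

\section{Tracking problem of monotone norms}
\label{sec:norms}
A norm on $\R^n$ is {\em monotone} if $\|x\|\le\|y\|$ whenever $0\le x\le y$ coordinatewise. Such a norm need not satisfy (G2) with a small $\kappa$, as $\ell_\infty$ shows. However, the existence of a small-space one-shot algorithm forces it to.

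\begin{theorem}
Let $\|\cdot\|$ be a monotone norm in which the standard basis vectors have norm $1$. Let $\A$ be a one-shot algorithm for this norm with error $\eps$, which works with $s$ bits on streams of length at most $10m^2$. Then $\|f^t\|$ can be tracked on streams of length $m$, with relative error $1.01\eps$ and success probability $1-\delta$, using $O(\log\log m+\log\frac s{\eps\delta})$ copies of $\A$ and $O(\log\frac{sm}{\eps\delta})$ further bits.
\end{theorem}
\begin{proof}
Let $\nu(I)$ be the norm of the frequency vector of $I$. Then (G1) holds, and $\A$ is a rough algorithm for $\nu$. We prove (G2) with $q=2$ and $\kappa=O(s)$, by applying the disjointness reduction of \cite{AMS} to intervals in place of items.

Suppose that $\nu(I)\le V$ and that $I$ contains disjoint intervals $I_1,\dots,I_N$ with $\nu(I_j)\ge\lambda$, where $N\ge1$. Replacing $V$ by $\nu(I)$ and $\lambda$ by $\min_j\nu(I_j)$ does not increase $V/\lambda$. So we may assume $1\le\lambda\le V\le m$. Let $k=2\lceil4V/\lambda\rceil\le10V/\lambda$.

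Given an instance of $\MD(N,k)$, the players run $\A$ in turn. Each feeds it the items of $I_j$ for every $j$ in its set. The resulting stream has length at most $km\le10m^2$. By monotonicity, its norm is at most $V$ in a NO instance and at least $k\lambda/2\ge4V$ in a YES instance. So $\A$ decides the instance with probability at least $2/3$. Theorem~\ref{thm:kpw} gives $ks=\Omega(N/k)$, that is, $N=O(s(V/\lambda)^2)$.

Now apply Lemma~\ref{lem:marks} with accuracy $\eps/100$ and failure probability $\delta/2$. There are at most $T=(\frac{s\log m}{\eps\delta})^{O(1)}$ marks, and the last mark $\tau\le t$ satisfies $(1-\eps/100)\|f^t\|\le\|f^\tau\|\le\|f^t\|$. As in the proof of Theorem~\ref{thm:fp}, we query the median of $O(\log(T/\delta))$ independent copies of $\A$ at each mark and report it until the next one.
\end{proof}

\end{document}
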